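\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\pre}{{\upharpoonright}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\Dim}{{\rm Dim}}

\title{Optimal Advice for Raising the Dimension of an Infinite Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much nonuniformity is needed to increase the effective Hausdorff dimension of a single infinite sequence. For $0<\sigma<\beta<1$, with $\sigma$ rational, going from dimension $\sigma$ to dimension $\beta$ takes, in the worst case,
\[
\frac{\log n}{\log\frac{\beta(1-\sigma)}{\beta-\sigma}}
\]
possible advice values for the first $n$ output bits, up to a factor arbitrarily close to $1$. The extractors are partial oracle procedures with no resource bounds. This is an instance of a formula for sources and outputs whose redundancies are smooth computable functions of power growth, the output redundancy being at most linear. The formula is tight up to a factor arbitrarily close to $1$ when the two powers agree, and up to a constant factor otherwise.
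\end{abstract}

{\bf Keywords:} Kolmogorov extractors, advice, effective Hausdorff dimension, Turing reductions.

\section{Introduction}

A Kolmogorov extractor receives an object that is partly incompressible and has to produce one that is less compressible. The object can be a finite string $x$, whose quality is the rate $C(x)/|x|$. It can also be an infinite sequence $X$, whose quality is the effective Hausdorff dimension
\[
\dim X=\liminf_n C(X\pre n)/n ,
\]
where $X\pre n$ is the prefix of length $n$. In neither setting can an algorithm improve every single source without help. The question is then how much help, in the form of advice about the source, a given improvement costs.

For strings the answer is known. Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{FHPVW} raised any positive rate to $1-\epsilon$ with constant advice. Zimand~\cite{Zim} showed that unbounded advice gives rate $1-o(1)$ and, using a theorem of Vereshchagin and Vyugin~\cite{VV}, that constant advice does not. Bienvenu, Csima and Harrison-Trainor~\cite{BCH} found the exact trade-off: with $k$ advice values, rate $\sigma$ can be raised to any rate below $k\sigma/(1+(k-1)\sigma)$, and to no rate above it.

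The extraction problem was first posed for sequences, by Reimann and Terwijn (see~\cite{Rei}). Here the output must be good at all lengths at once. Miller~\cite{Mil} constructed, for each rational $\sigma$, a sequence of dimension $\sigma$ that computes nothing of larger dimension. Greenberg and Miller~\cite{GM} and Hudelson~\cite{Hud} proved related impossibility results at other levels of complexity. In the positive direction, Bienvenu, Doty and Stephan~\cite{BDS} showed that $X$ computes sequences of dimension at least $\dim X/\Dim X-\epsilon$, where the packing dimension $\Dim X$ is defined with $\limsup$. By Miller's theorem, a finite amount of advice is in general useless. We know of no published bound on how fast the advice has to grow.

We obtain the trade-off for sequences, including its leading constant. As in~\cite{BCH}, we count advice values and not bits. We say that $Y$ is \emph{computable from $X$ with $L(n)$ candidates} if a machine with oracle $X$ enumerates, for each large $n$, at most $L(n)$ strings, one of which is $Y\pre n$. This amounts to $\log L(n)$ bits of advice for length $n$. There is no bound on the time or on the queries, and wrong advice may lead to divergence. For $0<\sigma<\beta<1$ let
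\[
c(\sigma,\beta)=1\Big/\log\frac{\beta(1-\sigma)}{\beta-\sigma}.
\]

\begin{fact}\label{f:dim}
(See Corollary~\ref{c:dim}.) Let $\sigma\in(0,1)$ be rational.

(a) There is a sequence $X$ of dimension $\sigma$ such that, for all $\beta\in(\sigma,1)$ and $\epsilon>0$, no sequence of dimension at least $\beta$ is computable from $X$ with $(c(\sigma,\beta)-\epsilon)\log n$ candidates.

(b) For all $\beta\in(\sigma,1)$ and $\epsilon>0$ and every $X$ of dimension at least $\sigma$, some $Y$ of dimension at least $\beta$ is computable from $X$ with $(c(\sigma,\beta)+\epsilon)\log n$ candidates. No information is lost: $Y$ computes $X$.
\end{fact}

For example, the step from dimension $1/2$ to dimension $2/3$ costs $\log n$ candidates, whereas for strings the corresponding threshold is two candidates. Part (a) contains Miller's non-extraction theorem. It shows that even $o(\log n)$ candidates give no increase in dimension, and that $O(\log n)$ candidates do not give dimension $1$.

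The natural parameter behind the formula is redundancy. Roughly, $X$ has redundancy $R$ if its first $k+R(k)$ bits have complexity at least $k$. Dimension $\sigma$ corresponds to $R(k)=(1/\sigma-1)k$. Superlinear functions describe sources that may have dimension $0$, and sublinear ones distinguish among sequences of dimension $1$. One law covers all these ranges.

\begin{fact}\label{f:general}
(Informal statement; see Theorems~\ref{t:lower} and~\ref{t:upper} and Corollary~\ref{c:general}.) Let $R(k)=k^{a+o(1)}$ and $r(k)=k^{b+o(1)}$, with $a,b>0$, be computable and smoothly growing. Suppose that $r(k)=O(k)$ and $\sup r/R<1$. The worst-case number of candidates for lowering redundancy $R$ to redundancy $r$ is
\begin{equation}\label{e:Lambda}
\Lambda(n)=\int_1^n\frac{R'(k)\,dk}{R(k)\,\ln\frac{R(k)}{R(k)-r(k)}} .
\end{equation}
This holds up to a factor $1\pm\epsilon$, for every $\epsilon>0$, if $a=b$, and up to a constant factor if $a>b$.
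\end{fact}

Here are three further instances.
\begin{itemize}
\item Going from dimension $\sigma$ to redundancy $k/(\ln k)^p$, with $p>0$ rational, costs $\frac{1-\sigma}{\sigma(p+1)}(\ln n)^{p+1}$ candidates. Such an output has dimension $1$.
\item Halving the redundancy $\sqrt k$ costs $\frac12\log n$ candidates.
\item Going from complexity $n^{\alpha}$, with $\alpha\in(0,1)$ rational, to a fixed dimension in $(0,1)$ costs $\Theta(n^{1/\alpha-1})$ candidates.
\end{itemize}
We do not determine the leading constant when $a>b$, and we do not treat output redundancies smaller than every power of $k$.

\medskip
{\bf Discussion of technical aspects.}
Both bounds come from the same accounting. An adversary who builds the source can spoil a candidate by making its first $k+r(k)$ bits describable with $k$ bits. This adds $r(k)$ bits of redundancy to the source, which tolerates only $R(k)$ such bits at that scale. So candidates can be spoiled at scales $k_1\le k_2\le\cdots$ as long as
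\begin{equation}\label{e:budget}
r(k_1)+\cdots+r(k_j)\le R(k_j)\quad\mbox{for all }j.
\end{equation}
The longest such sequence below $n$ has about $\Lambda(n)$ terms. The work is to make this accounting rigorous, in both directions, without losing a constant factor.

The lower bound is a forcing construction. Its conditions are a version of Miller's~\cite{Mil}: a finite prefix, together with an enumerable set of small Hausdorff content that has to be avoided. Miller defeats one reduction by an extension of uncontrolled length, while we have to defeat many candidates at prescribed lengths. For this we keep a probability distribution on the possible extensions. To spoil a candidate we reweight the distribution, so that the candidate takes few values and no cylinder gains much mass. M\'ath\'e~\cite{Mat} proved a classical counterpart for a single Borel map by a random construction. We use a vertex of a polytope, in the manner of Beck and Fiala~\cite{BF}. Divergence is handled by first replacing the oracle machine with a partial function of a finite prefix. We then take the candidates in order of appearance, as in~\cite{VV}, and wait until each prefix either produces a value or is disqualified, a device from~\cite[Theorem~3.1]{BDS}.

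For the upper bound the output is a blockwise compressed form of the source, as in the work of Ryabko~\cite{Rya}, Doty~\cite{Dot} and~\cite{BDS}. Better compressions are discovered over time, and each one that is adopted creates a new candidate. We adopt one only if it saves $r(k)$ bits at scale $k$, leaves much smaller scales untouched, and passes the saving on to the next larger scales. The adopted compressions then obey~(\ref{e:budget}) approximately. In the limit none remains available, and this forces the output to have small redundancy.

\section{Preliminaries}

\subsection{Notation and basic facts on Kolmogorov complexity}

Logarithms are binary, except for $\ln$. We write $u\sqsupseteq v$ if the string $u$ extends $v$, and c.e.\ for computably enumerable. $C(x\mid y)$ is plain complexity with respect to a fixed universal machine $U$. We use symmetry of information (see~\cite{DH}) in the following form: if $\ell_0\le\ell_1\le\ell_2$, then
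\[
C(X\pre\ell_2\mid X\pre\ell_0)=C(X\pre\ell_1\mid X\pre\ell_0)+C(X\pre\ell_2\mid X\pre\ell_1)\pm O(\log\ell_2).
\]

\begin{definition}
An \emph{enumerator} $W$ is an oracle machine that, with oracle $X$ and input $n$, enumerates without repetitions a set $W^X_n\subseteq\zo^n$. The sequence $Y$ is \emph{computable from $X$ with $L(n)$ candidates} if some enumerator satisfies $Y\pre n\in W_n^X$ and $|W_n^X|\le L(n)$ for all large $n$.
\end{definition}

\subsection{Redundancy and the cost function}

A \emph{scale} is a computable, strictly increasing, continuously differentiable function $R:[1,\infty)\to(0,\infty)$ such that $kR'(k)/R(k)$ tends to a finite limit $a>0$, called its \emph{index}. Then $R(k)=k^{a+o(1)}$, and $R(\lambda k)/R(k)\to\lambda^a$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$. In particular,
\begin{equation}\label{e:slack}
\mbox{changing $k$ by $O(\log^2k)$ changes $k+R(k)$ by $o(R(k))$.}
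\end{equation}

\begin{definition}
$X$ \emph{has redundancy $R$} if, for every $\epsilon>0$ and all large integers $k$,
\[
C\big(X\pre\lceil k+(1+\epsilon)R(k)\rceil\big)\ge k .
\]
\end{definition}

Thus $\dim X\ge\sigma$ if and only if $X$ has redundancy $(1/\sigma-1)k$.

A pair $(R,r)$ of scales, with indices $a$ and $b$, is \emph{admissible} if $\sup r(k)/R(k)<1$ and $\sup r(k)/k<\infty$. Note that then $b\le a$. For such a pair $\Lambda$ is defined by~(\ref{e:Lambda}). It is strictly increasing and unbounded. It is computable, being the Stieltjes integral of a computable function with respect to $\ln R$. Also $\Lambda(n)\le R(n)/r(1)=n^{O(1)}$.

Throughout, $\eta$ is a sufficiently small positive rational. The constants in $O(\eta)$ depend only on $a$, $b$ and upper bounds for the two suprema above.

\begin{lemma}\label{l:calc}
Let $(R,r)$ be admissible. For all large $s$ and all $s'\in[1,s]$:

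(a) if $R(s)-R(s')\ge(1-\eta)r(s)$, then $\Lambda(s)-\Lambda(s')\ge1-O(\eta)$;

(b) if $R(s)-R(s')\le(1+\eta)r(s)$, then $\Lambda(s)-\Lambda(s')\le1+O(\eta)$.

\noindent Furthermore:

(c) If $1\le k_1\le k_2\le\cdots$ and $\sum_{i\le j}r(k_i)\le(1+\eta)R(k_j)$ for all $j$, then at most $(1+O(\eta))\Lambda(n)+O(1)$ terms $k_j$ are at most $n$.

(d) Replacing $r$ by $r/(1+\eta)$ multiplies $\Lambda$ by at most $1+O(\eta)$.

(e) If $a=b$, then $\Lambda(\lambda n)/\Lambda(n)\to1$ for every $\lambda>0$. If $a>b$, then $\Lambda(n)\sim\frac a{a-b}\,R(n)/r(n)$.
\end{lemma}

The proof is elementary calculus and is given in the Appendix.

\subsection{Weights and conditions}\label{s:weights}

Fix a scale $R$. Let $f$ be the inverse of $k\mapsto k+R(k)$, extended by $f(\ell)=1$ for $0\le\ell\le1+R(1)$. The function $f$ is computable, both $f(\ell)$ and $\ell-f(\ell)$ are nondecreasing, and $\ell-f(\ell)\to\infty$.

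For a set $B$ of strings, $\wt_B$ is the least function $g:\zo^*\to[0,1]$ that equals $1$ on $B$ and satisfies, for every $v$,
\begin{equation}\label{e:wt}
g(v)\ge\min\big\{1,\;2^{f(|v|)-f(|v|+1)}\,(g(v0)+g(v1))\big\}.
\end{equation}
This is a normalized Hausdorff content of $B$ above $v$; compare~\cite{Mil}. It is the increasing limit of the iteration that starts from the indicator of $B$ and repeatedly replaces the values outside $B$ by the right side of~(\ref{e:wt}). Each iterate at $v$ depends monotonically on the membership in $B$ of finitely many extensions of $v$. Hence $\wt_B$ is continuous under increasing unions, and it is lower semicomputable uniformly in an enumeration of $B$.

\begin{lemma}\label{l:wt}
(a) $\wt_{B\cup B'}\le\wt_B+\wt_{B'}$.

(b) If $\wt_B(v)<\wt_T(v)$, then some $u\in T$ with $u\sqsupseteq v$ has $\wt_B(u)<1$.

(c) Let $\ell\ge|v|$, and let $G$ consist of the minimal strings $u\sqsupseteq v$ for which $\wt_B(u)=1$ or $|u|=\ell$. Then $\sum_{u\in G}2^{f(|v|)-f(|u|)}\wt_B(u)\le\wt_B(v)$.
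\end{lemma}

\begin{proof}
Wherever $g(v)<1$, inequality~(\ref{e:wt}) holds without the truncation at $1$. It follows that $\min\{1,\wt_B+\wt_{B'}\}$ satisfies~(\ref{e:wt}), which gives (a). Applying the untruncated inequality at $v$ and its extensions until $G$ is reached gives (c). If the conclusion of (b) fails, then $\wt_B=1$ on all extensions of $v$ in $T$. By induction, $\wt_B$ then dominates every iterate for $T$ on the extensions of $v$, so $\wt_T(v)\le\wt_B(v)$.
\end{proof}

A \emph{condition} is a pair $(v,B)$, where $B$ is c.e.\ and closed under extensions, and $\wt_B(v)<1$. A sequence \emph{satisfies} the condition if it extends $v$ and has no prefix in $B$. A condition $(v',B')$ \emph{extends} $(v,B)$ if $v'$ properly extends $v$ and $B'\supseteq B$. In an infinite chain of conditions $(v_i,B_i)$, the limit of the strings $v_i$ satisfies every condition. Indeed, a prefix of the limit in $B_i$ would put $v_j$ in $B_j$ for large $j$.

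\section{Lower bound for the number of candidates}

In this section we build a source that resists extraction.

\begin{theorem}\label{t:lower}
For every scale $R$ there is a sequence $X$ with redundancy $R$ and the following property. For every $r$ such that $(R,r)$ is admissible there is a constant $\lambda$ such that, for every $\epsilon>0$, no sequence with redundancy $r$ is computable from $X$ with $(1-\epsilon)\Lambda(n/\lambda)$ candidates.
\end{theorem}

The first lemma spoils one candidate. It confines a function to a small set of values, while hardly increasing the mass of any interval.

\begin{lemma}\label{l:reweight}
Let $\nu$ be a rational probability distribution on a finite linearly ordered set $\Omega$, and let $\chi:\Omega\to\zo^{k+e}$. One can compute a set $A\subseteq\zo^{k+e}$ with $|A|\le2^{k+2}$ and a rational probability distribution $\nu'$ supported on $\chi^{-1}(A)$ such that
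\[
\nu'\le2^e\nu\ \mbox{ pointwise},\qquad \nu'(I)\le\nu(I)+2^{1-k}\ \mbox{ for every interval }I.
\]
\end{lemma}

\begin{proof}
Let $K=2^k$. Going through $\Omega$ in order and splitting atoms where needed, write $\nu=\mu_1+\cdots+\mu_K$ as a sum of consecutive pieces of mass $1/K$. Consider the vectors $(x_y)_{y\in\zo^{k+e}}$ with entries in $[0,1]$ such that
\[
\sum_yx_y=K,\qquad\sum_{\rho\in\Omega}\mu_i(\rho)\,x_{\chi(\rho)}=2^{-e}/K\quad(1\le i\le K).
\]
They form a polytope, which contains the constant vector $2^{-e}$. Compute a vertex $x$. There are $K+1$ equations, so at most $K+1$ entries of $x$ lie strictly between $0$ and $1$. At most $K$ entries equal $1$. Hence the support $A$ of $x$ has at most $2K+1$ elements.

Put $\nu'(\rho)=2^ex_{\chi(\rho)}\nu(\rho)$. This reweighting preserves the total mass of each piece, so $\nu'$ is a probability distribution. At most two pieces have mass both inside and outside a given interval, which yields the last inequality.
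\end{proof}

The next lemma spoils a whole list.

\begin{lemma}\label{l:round}
For every condition $(v,B)$ and enumerator $W$ there are a rational $\xi>0$ and an algorithm with the following property. Let the input consist of positive integers $N$ and $k_j,e_j$ $(1\le j\le J)$, with $k_j+e_j\le N$ and
\begin{equation}\label{e:star}
\sum_{j=1}^J2^{f(|v|+S_j+k_j)-k_j}\le\xi/2,\qquad\mbox{where }S_j=e_1+\cdots+e_j .
\end{equation}
The algorithm prints, in order, at most $J$ sets $A_1,A_2,\ldots$, with $A_j\subseteq\zo^{k_j+e_j}$ and $|A_j|\le2^{k_j+2}$; it need not halt. There is a condition extending $(v,B)$ such that, for every $X$ satisfying it, every string among the first $J$ enumerated in $W_N^X$ has a prefix in a printed set.
\end{lemma}

\begin{proof}
Choose $\xi$ with $\wt_B(v)<1-2\xi$. Given the input, let $q=2^{-N-2}$ and $\tau=q^J/4$, and search for an $\ell>|v|$ with
\begin{equation}\label{e:ell}
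2^{f(\ell)-\ell+|v|+S_J}<\xi\tau .
\end{equation}
Let $\Omega$ be the set of extensions of $v$ of length $\ell$, in lexicographic order. Call $\rho\in\Omega$ \emph{bad} if $\wt_B(\rho)>\tau$, and \emph{good} otherwise. The bad strings can be enumerated.

\smallskip
\emph{Step 1: replacing the oracle by a finite prefix.}
For a tuple $\pi=(y_1,\ldots,y_i)$ of $N$-bit strings, let $T_\pi$ be the set of strings $u$ such that $W$, on input $N$, within $|u|$ steps and with all queries answered by $u$, enumerates $y_1,\ldots,y_i$ as its first $i$ strings. This set is decidable and closed under extensions. For the empty tuple it contains all strings.

We define partial computable functions $y_1(\rho),\ldots,y_J(\rho)$ on $\Omega$. Once $\pi=(y_1(\rho),\ldots,y_i(\rho))$ is defined, search for a $y\in\zo^N$ with $\wt_{T_{\pi y}}(\rho)>q^{i+1}$, and let $y_{i+1}(\rho)$ be the first one found.

Suppose that $\rho$ is good, and let $\pi$, of length $i\le J$, be the tuple of all its defined values. We claim that some extension of $(v,B)$ forces the enumeration of $W_N^X$ to begin with $\pi$ and, if $i<J$, to contain nothing else. Let $B'=B$ if $i=J$, and $B'=B\cup\bigcup_yT_{\pi y}$ otherwise. In the second case the search for $y_{i+1}(\rho)$ fails. So in both cases Lemma~\ref{l:wt}(a) gives
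\[
\wt_{B'}(\rho)\le\tau+2^Nq^{i+1}\le q^i/2<\wt_{T_\pi}(\rho).
\]
By Lemma~\ref{l:wt}(b), some $v'\in T_\pi$ extending $\rho$ has $\wt_{B'}(v')<1$. The condition $(v',B')$ proves the claim.

It therefore suffices to show that, for some good $\rho$, every defined $y_j(\rho)$ has a prefix in a printed set.

\smallskip
\emph{Step 2: the algorithm.}
Let $\nu_0$ be uniform on $\Omega$. In stage $j=1,\ldots,J$ do the following for every $\rho$ in the support of $\nu_{j-1}$. Wait until $y_j(\rho)$ becomes defined or $\rho$ is found to be bad. If the former happens first, let $\chi(\rho)=y_j(\rho)\pre(k_j+e_j)$. On all other elements of $\Omega$ let $\chi$ be the all-zero string. When all waits have ended, apply Lemma~\ref{l:reweight} to $\nu_{j-1}$ and $\chi$, with parameters $k_j$ and $e_j$. This gives $A_j$, which is printed, and $\nu_j$.

The supports decrease. So, if a good $\rho$ is in the support of $\nu_j$, then $y_i(\rho)$ is defined and has a prefix in $A_i$ for every $i\le j$. If stage $j$ never ends, then the support of $\nu_{j-1}$ contains a good $\rho$ with $y_j(\rho)$ undefined, and we are done. It remains to show that, if all stages end, the support of $\nu_J$ contains a good string.

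\smallskip
\emph{Step 3: the mass of the bad strings.}
For $u\sqsupseteq v$ with $|u|\le\ell$, let $\nu_j(u)$ be the mass of the extensions of $u$ in $\Omega$. These form an interval. Put $h_j=|v|+S_j+k_j$. The two bounds of Lemma~\ref{l:reweight} give
\[
\nu_j(u)-\nu_{j-1}(u)\le\min\{2^{1-k_j},\,2^{S_j+|v|-|u|}\}\le2^{1-k_j}\,2^{f(h_j)-f(|u|)}.
\]
For the second inequality, use $f(|u|)\le f(h_j)$ if $|u|\le h_j$, and $h_j-|u|\le f(h_j)-f(|u|)$ otherwise. Also $\nu_0(u)=2^{|v|-|u|}\le2^{f(|v|)-f(|u|)}$. Summing over $j$ and using~(\ref{e:star}), we get
\[
\nu_J(u)\le(1+\xi)\,2^{f(|v|)-f(|u|)} .
\]
Let $G$ be as in Lemma~\ref{l:wt}(c). A bad string either extends some $u\in G$ with $\wt_B(u)=1$, or is itself in $G$. By that lemma, the strings of the first kind have total mass at most $(1+\xi)\wt_B(v)$, and there are at most $2^{f(\ell)}/\tau$ bad strings of the second kind. Each of the latter has mass at most $2^{S_J+|v|-\ell}$. By~(\ref{e:ell}), the mass of all bad strings is less than $(1+\xi)(1-2\xi)+\xi<1$.
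\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We build a chain of conditions and let $X$ be its limit.

The first condition consists of the empty string and the set $B_0$ of all extensions of strings $u$ with $|u|\ge10$ and $C(u)<f(|u|)-2\log|u|$. There are at most $2^{f(\ell)+1}/\ell^2$ such $u$ of length $\ell$, and the set of extensions of one of them has weight $2^{1-f(\ell)}$ at the empty string. So $B_0$ has weight at most $\sum_{\ell\ge10}4/\ell^2<1$ there. This condition ensures $C(X\pre\ell)\ge f(\ell)-2\log\ell$ for $\ell\ge10$. By~(\ref{e:slack}), $X$ has redundancy $R$.

For each $r$ with $(R,r)$ admissible, fix an integer $\lambda$ with $k+3r(k)\le\lambda k$ for all $k\ge1$. There are countably many triples $(W,r,\epsilon)$ with $\epsilon\in(0,1)$ rational. We treat each of them infinitely often, as follows.

Define $s_j$ by $\Lambda(s_j)=(1+\epsilon)j$. By Lemma~\ref{l:calc}(b) there is an $\eta\in(0,1)$, depending only on $R$, $r$ and $\epsilon$, such that for all large $j$
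\begin{equation}\label{e:steps}
R(s_j)-R(s_{j-1})>(1+3\eta)\,r(s_j).
\end{equation}
Compute from $j$ integers $k_j$ and $e_j$ within distance $1$ of $s_j$ and $(1+\eta)r(s_j)$, respectively. Note that $j\le\Lambda(s_j)=k_j^{O(1)}$.

Let $(v,B)$ be the current condition. Take an integer $m$, larger than all those used before and large enough for the estimates below. We apply Lemma~\ref{l:round} to the $m^2-m$ pairs $(k_j,e_j)$ with $m<j\le m^2$, keeping these indices, and to an integer $N\in[\lambda s_{m^2}-2,\lambda s_{m^2}]$ computed from $m$. The choice of $\lambda$ gives $k_j+e_j\le N$. By~(\ref{e:steps}),
\[
S_j=\sum_{m<i\le j}e_i\le\frac{1+2\eta}{1+3\eta}\,R(s_j).
\]
By~(\ref{e:slack}), it follows that $f(|v|+S_j+k_j)\le k_j-\log^2k_j$. The series $\sum_j2^{-\log^2k_j}$ converges, so~(\ref{e:star}) holds for large $m$. We pass to the condition supplied by the lemma.

A prefix of a string in a printed set $A_j$ is described by $m$, $j$, its length, and an index of $k_j+2$ bits. Its complexity is thus at most $k_j+O(\log k_j)$. The hidden constant depends on the triple and on $(v,B)$, but not on $m$. So for large $m$ this complexity is less than $k_j+\log^2k_j$.

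Now suppose that $W$ computes $Y$ from $X$ with $(1-\epsilon)\Lambda(n/\lambda)$ candidates. At every sufficiently late treatment of $(W,r,\epsilon)$ we have $Y\pre N\in W_N^X$ and
\[
|W_N^X|\le(1-\epsilon)\Lambda(s_{m^2})=(1-\epsilon^2)m^2\le m^2-m .
\]
Hence $Y\pre(k_j+e_j)\in A_j$ for some $j>m$. Let $k=\lceil k_j+\log^2k_j\rceil$. By~(\ref{e:slack}) applied to $r$, we have $\lceil k+(1+\eta/2)r(k)\rceil\le k_j+e_j$. Therefore
\[
C\big(Y\pre\lceil k+(1+\eta/2)r(k)\rceil\big)<k .
\]
This happens for arbitrarily large $k$, so $Y$ does not have redundancy $r$.
\end{proof}

\section{Extractors that match the lower bound}

We turn to the positive halves of Facts~\ref{f:dim} and~\ref{f:general}.

\begin{theorem}\label{t:upper}
Let $(R,r)$ be admissible and $\epsilon>0$. There is a constant $\lambda$ such that, for every $X$ with redundancy $R$, some $Y$ with redundancy $r$ is computable from $X$ with $(1+\epsilon)\Lambda(\lambda n)$ candidates. Moreover, $Y$ computes $X$.
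\end{theorem}

{\bf Parameters.}
Let $n_t=\lceil(1+\eta)^t\rceil$ and $m_t=n_t-n_{t-1}$. Compute from $t$ an integer $\Delta_t\in[r(n_t),r(n_t)+2]$. Fix an integer $w$ such that, for all large $t$,
\begin{equation}\label{e:window}
R(n_{t-w})\le\eta R(n_t),\qquad r(n_{t-w})\le\eta\,r(n_t),\qquad n_i+\Delta_i<n_t\ \mbox{ for }i\le t-w .
\end{equation}
This is possible because the indices are positive and $r(k)=O(k)$. We also use a starting level $t_0$, taken large enough for~(\ref{e:window}) and the estimates below to hold from $t_0$ on. It is the only parameter that depends on $X$. Constants in $O(t)$ may depend on $R$, $r$, $\eta$ and $w$.

\smallskip
{\bf Codes.}
A \emph{word} is a self-delimiting encoding of an integer $i$ and a string $z$, using $|z|+O(\log(i+|z|+2))$ bits, followed by arbitrary padding. It \emph{leads from $\ell$ to $\ell'$} if $i\le\ell$ and $U(z,X\pre i)=X\pre\ell'$. This relation is c.e.\ in $X$, and it remains true when $\ell$ is increased.

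A \emph{code} is a finite or infinite sequence of words $p_{t_0+1},p_{t_0+2},\ldots$, with numbers $\ell_{t_0}=n_{t_0},\ell_{t_0+1},\ldots$, such that $|p_t|=m_t$ and $p_t$ leads from $\ell_{t-1}$ to $\ell_t$. Its \emph{text} is $(X\pre n_{t_0})\,p_{t_0+1}p_{t_0+2}\cdots$. Given $t_0$, the first $n_t$ bits of the text determine $X\pre\ell_t$ effectively. So $C(X\pre\ell_t)\le n_t+O(t)$. Since $X$ has redundancy $R$, (\ref{e:slack}) shows that every code satisfies
\begin{equation}\label{e:reach}
\ell_t\le n_t+(1+\eta)R(n_t).
\end{equation}
In particular $\log\ell_t=O(t)$. Hence there is an integer $c$, independent of $t_0$, for which every code has the following two properties.
\begin{itemize}
\item If $C(X\pre\ell'\mid X\pre\ell_{t-1})\le m_t-ct$, then some word of length $m_t$ leads from $\ell_{t-1}$ to $\ell'$.
\item A \emph{literal} word of length $m_t$, which just lists the next bits of $X$, leads from $\ell_{t-1}$ to $\ell_{t-1}+m_t-ct$.
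\end{itemize}
We may assume $m_t>ct$ for $t>t_0$. The \emph{gain} of a code at level $t$ is
\[
g_t=\ell_t-n_t+c\sum_{t_0<i\le t}i .
\]
Thus $g_{t_0}=0$, and the literal word from $\ell_{t-1}$ gives $g_t=g_{t-1}$. By~(\ref{e:reach}), $g_t\le(1+2\eta)R(n_t)$.

A code is \emph{tidy} if $g_t$ is nondecreasing in $t$. Any code can be tidied from left to right: whenever $g_t<g_{t-1}$, replace $p_t$ by the literal word. This increases $\ell_t$, so the next word remains valid.

\smallskip
{\bf The extractor.}
A \emph{move at level $t$}, for $t\ge t_0+w$, replaces the words $p_i$ with $t-w<i\le t+w$ so that the result is a code whose numbers $\ell'_i$ satisfy
\[
\ell'_i\ge\ell_i\quad(t-w<i<t),\qquad\ell'_i\ge\ell_i+\Delta_t\quad(t\le i\le t+w).
\]
The later words automatically remain valid. The code is then tidied. Whether a move at level $t$ exists depends only on the words up to level $t+w$, and is c.e.\ in $X$.

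The extractor starts from the infinite code made of literal words. In step $s$ it searches for moves at levels up to $s$, running each computation of $U$ for $s$ steps. If it finds any, it makes one of least level. All the successive codes are tidy and uniformly computable from $X$. The candidates for length $n$ are the $n$-bit prefixes of their texts.

\begin{lemma}\label{l:count}
The codes converge to a tidy code that admits no move. For a constant $\lambda$ independent of $X$ and all large $n$, there are at most $(1+O(\eta))\Lambda(\lambda n)$ candidates of length $n$.
\end{lemma}

\begin{proof}
Let $a_t$ be the number of moves made at level $t$. The gain $g_i$ starts at $0$ and never decreases in time. A move at level $t\in(i-w,i]$ raises it by at least $\Delta_t$. Therefore
\[
\sum_{i-w<t\le i}a_t\Delta_t\le(1+2\eta)R(n_i).
\]
We add these inequalities for $i,i-w,i-2w,\ldots$ and use~(\ref{e:window}). This gives
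\[
\sum_{t\le i}a_t\,r(n_t)\le(1+O(\eta))R(n_i).
\]
Apply Lemma~\ref{l:calc}(c) to the nondecreasing sequence in which $n_t$ occurs $a_t$ times. It shows that at most $(1+O(\eta))\Lambda(n_i)+O(1)$ moves have level at most $i$.

The first $n_t$ bits of the text are changed only by moves of level less than $t+w$. This gives convergence, and the bound on the candidates with $\lambda=2(1+\eta)^{w+1}$. If the limit code admitted a move at level $t$, the extractor would find it in every late step. It would then make infinitely many moves of level at most $t$, which is impossible.
\end{proof}

From now on $p_t$ and $\ell_t$ refer to the limit code, and $Y$ is its text. Every prefix of $Y$ is a candidate. Since $\ell_t\to\infty$, the sequence $Y$ computes $X$. Put $\delta_t=n_t-C(X\pre\ell_t)$.

\begin{lemma}\label{l:nomove}
If $t_0+w\le t\le u\le t+w$, then
\[
C(X\pre\ell_u)\ge\min\{n_t,\;n_u-\Delta_t\}-\delta_{t-w}-O(t).
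\]
\end{lemma}

\begin{proof}
Let $x=X\pre\ell_{t-w}$ and $H=C(X\pre\ell_u\mid x)$. By symmetry of information it is enough to prove
\begin{equation}\label{e:H}
H\ge\min\{n_t,\;n_u-\Delta_t\}-n_{t-w}-O(t).
\end{equation}

We compare the limit code with a greedy one. Let $\ell'_{t-w}=\ell_{t-w}$. For $t-w<i\le t+w$, let $\ell'_i$ be the largest number to which a word of length $m_i$ leads from $\ell'_{i-1}$. By induction $\ell'_i\ge\ell_i$, because $p_i$ is one of the available words. The literal word shows that $\ell'_i>\ell'_{i-1}$, and~(\ref{e:reach}) applies to $\ell'_i$. No word of length $m_i$ leads from $\ell'_{i-1}$ to $\ell'_i+1$, so $C(X\pre\ell'_i\mid X\pre\ell'_{i-1})\ge m_i-O(t)$. At most $2w$ uses of symmetry of information now give $C(X\pre\ell'_i\mid x)\ge n_i-n_{t-w}-O(t)$.

The greedy words do not form a move at level $t$. So $\ell'_i<\ell_i+\Delta_t$ for some $i\in[t,t+w]$. For this $i$, the string $z=X\pre(\ell_i+\Delta_t)$ satisfies
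\begin{equation}\label{e:z}
C(z\mid x)\ge n_i-n_{t-w}-O(t).
\end{equation}

If $i\ge u$, then $z$ is obtained from $X\pre\ell_u$, the words $p_{u+1},\ldots,p_i$, and $\Delta_t$ more bits. If $i<u$, then tidiness gives $\ell_u\ge\ell_i+n_u-n_i-O(t)$. In that case $z$ is a prefix of $X\pre\ell_u$, or extends it by at most $n_i-n_u+\Delta_t+O(t)$ bits. In both cases
\[
C(z\mid x)\le H+\max\{0,\;n_i-n_u+\Delta_t\}+O(t).
\]
Together with~(\ref{e:z}) and $n_i\ge n_t$, this proves~(\ref{e:H}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
With $u=t$, Lemma~\ref{l:nomove} gives $\delta_t\le\delta_{t-w}+\Delta_t+O(t)$. Iterating and using~(\ref{e:window}), we get $\delta_t\le r(n_t)/(1-\eta)+O(t^2)\le2r(n_t)$ for large $t$. Consequently $\delta_{t-w}\le2\eta\,r(n_t)$ for large $t$.

Let $n$ be large. Let $u$ be least with $n_u\ge n$, and let $t$ be least with $n_t+\Delta_t\ge n_u$. Then $u-w<t\le u$ by~(\ref{e:window}), and the minimum in Lemma~\ref{l:nomove} equals $n_u-\Delta_t$. The string $Y\pre n$ and $n_u-n$ more bits determine $X\pre\ell_u$. Hence
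\[
C(Y\pre n)\ge n-\Delta_t-\delta_{t-w}-O(t)\ge n-(1+3\eta)\,r(n_t).
\]
The minimality of $t$ gives $n_{t-1}+r(n_{t-1})<n_u\le(1+\eta)n+1$. Since $r(k)=O(k)$, it follows that $n\ge n_t+r(n_t)-O(\eta)n_t$.

Suppose that $C(Y\pre n)<k$. The last two estimates give $k\ge(1-O(\eta))n_t$, and so $r(n_t)\le(1+O(\eta))r(k)$. Therefore
\[
n<k+(1+3\eta)\,r(n_t)\le k+(1+c_1\eta)\,r(k)
\]
for an integer constant $c_1$. Thus $Y$ has redundancy $(1+c_1\eta)r$.

The constants in $O(\eta)$, including $c_1$, remain valid when $r$ is multiplied by a factor less than $1$. So we may run the construction with $r/(1+c_1\eta)$ in place of $r$. The output then has redundancy $r$. By Lemmas~\ref{l:count} and~\ref{l:calc}(d), it is computed with $(1+O(\eta))\Lambda(\lambda n)$ candidates. It remains to take $\eta$ small.
\end{proof}

We can now state Facts~\ref{f:general} and~\ref{f:dim} formally.

\begin{corollary}\label{c:general}
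Let $(R,r)$ be admissible, with indices $a$ and $b$. Consider the task of computing, from a source with redundancy $R$, a sequence with redundancy $r$.

(a) If $a=b$, then for every $\epsilon>0$, $(1+\epsilon)\Lambda(n)$ candidates suffice for every source, and $(1-\epsilon)\Lambda(n)$ candidates do not suffice for the source of Theorem~\ref{t:lower}.

(b) If $a>b$, the same holds with $c'R(n)/r(n)$ and $c''R(n)/r(n)$ candidates, respectively, for some constants $c',c''>0$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{t:lower} and~\ref{t:upper} with Lemma~\ref{l:calc}(e).
\end{proof}

For dimension, we can also take the packing dimension of the source into account. Fact~\ref{f:dim} is the case $\tau=1$.

\begin{corollary}\label{c:dim}
Let $0<\sigma<\tau\le1$ be rational, and let $\mathcal S$ be the class of sequences $X$ with $\dim X\ge\sigma$ and $\Dim X\le\tau$.

(a) There is an $X\in\mathcal S$ with $\dim X=\sigma$ such that, for all $\beta\in(\sigma/\tau,1)$ and $\epsilon>0$, no $Y$ with $\dim Y\ge\beta$ is computable from $X$ with $(c(\sigma/\tau,\beta)-\epsilon)\log n$ candidates.

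(b) For all $X\in\mathcal S$, $\beta\in(\sigma/\tau,1)$ and $\epsilon>0$, some $Y$ with $\dim Y\ge\beta$ is computable from $X$ with $(c(\sigma/\tau,\beta)+\epsilon)\log n$ candidates, and $Y$ computes $X$.
\end{corollary}

\begin{proof}
First let $\tau=1$. For rational $\beta$, take $R(k)=(1/\sigma-1)k$ and $r(k)=(1/\beta-1)k$. Then
\[
\frac{R}{R-r}=\frac{\beta(1-\sigma)}{\beta-\sigma},\qquad\Lambda(n)=c(\sigma,\beta)\log n ,
\]
and Corollary~\ref{c:general}(a) applies. Real $\beta$ follows from the continuity of $c$. The hard source has dimension exactly $\sigma$, because it computes itself with one candidate.

Now let $\tau<1$. For (a), take the hard source for $\sigma/\tau$ and insert zeros so that the first $n$ bits contain $\lfloor\tau n\rfloor$ original bits. This preserves the Turing degree and multiplies both dimensions by $\tau$. For (b), we use~\cite[Theorem~2.5]{BDS}: if $\Dim X>0$ and $\epsilon'>0$, then $X$ is Turing equivalent to a sequence of dimension at least $\dim X/\Dim X-\epsilon'$. Apply the case $\tau=1$ to that sequence, with $\epsilon'$ a small rational, and use the continuity of $c$.
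\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:calc}]
Put $\theta(k)=r(k)/R(k)\le\theta_0<1$ and $\gamma(k)=-\ln(1-\theta(k))$, so that $d\Lambda=d(\ln R)/\gamma$. By the mean value theorem, for $\mu$ close to $1$,
\begin{equation}\label{e:log}
\frac{\ln(1-\mu\theta)}{\ln(1-\theta)}=1+O(|\mu-1|)\qquad\mbox{uniformly for }0<\theta\le\theta_0 .
\end{equation}
This proves (d).

For (a) and (b), by monotonicity it suffices to consider the $s'$ with $R(s)-R(s')=\mu\,r(s)$, where $\mu=1\mp\eta$. Such an $s'$ exists for large $s$, and $R(s')/R(s)=1-\mu\theta(s)$. If $a=b$, then $s'/s$ is bounded away from $0$ and $k\theta'(k)/\theta(k)\to0$. If $a>b$, then $\theta(s)\to0$, and so $s'/s\to1$. In both cases $\theta(k)/\theta(s)\to1$ uniformly for $k\in[s',s]$. By~(\ref{e:log}) the same holds for $\gamma$, and therefore
\[
\Lambda(s)-\Lambda(s')=(1+o(1))\,\frac{\ln(1-\mu\theta(s))}{\ln(1-\theta(s))}=1\pm O(\eta).
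\]

For (c), let $S_j=\sum_{i\le j}r(k_i)\ge j\,r(1)$. For large $j$ define $s_j$ by $(1+\eta)R(s_j)=S_j$. Then $s_j\le k_j$, and $s_j$ is large when $j$ is. Moreover,
\[
R(s_j)-R(s_{j-1})=r(k_j)/(1+\eta)\ge(1-\eta)\,r(s_j).
\]
By (a), $\Lambda(k_j)\ge\Lambda(s_j)\ge(1-O(\eta))j-O(1)$, as required.

For (e), suppose first that $a=b$. For every fixed $\lambda>0$ we have $\Lambda(\lambda n)-\Lambda(n)=(a\ln\lambda+o(1))/\gamma(n)$. Since $\Lambda\ge0$ and $\lambda$ can be taken arbitrarily small, $\Lambda(n)\gamma(n)\to\infty$. Hence $\Lambda(\lambda n)/\Lambda(n)\to1$. If $a>b$, then $\gamma\sim\theta$, so $\Lambda'(k)\sim a/(k\theta(k))$, while $(1/\theta)'(k)\sim(a-b)/(k\theta(k))$. L'H\^opital's rule gives $\Lambda\sim\frac a{a-b}\cdot\frac1\theta$.
\end{proof}

\end{document}
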